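# When to hang up: stabilization over a timing channel with cancellable calls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khojasteh, Franceschetti and Ranade stabilize a scalar linear system through the ring times of telephone calls that carry no payload. Their sensor waits for every call to connect. We ask what changes if it may hang up and dial again, with an independent delay. We consider an undisturbed plant, a delay density $f$ with $f\ln^+ f$ integrable, and an average budget of $\kappa$ calls per second. The mean delay may be infinite, and calls may be lost. We show that the threshold on the unstable pole is a single-letter capacity $C(\kappa)$, and we compute it in closed form for every budget and every delay with a nonincreasing hazard rate. For these delays one fixed timeout is optimal, and $C(\kappa)$ increases to $f(0+)/e$. For the other delays we determine the large-budget threshold within a factor of two. Hanging up can help even when it can only postpone the ring. The gain is then at most a factor of two if the hazard rate is nondecreasing, but it is unbounded in general.

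**Index terms.** Timing channel, control with communication constraints, timeouts, hazard rate.

## I. INTRODUCTION

Data-rate theorems compare the entropy rate of an unstable plant with the capacity of the channel in its feedback loop [3], [4]. Khojasteh, Franceschetti and Ranade [1] proved such a theorem for the telephone signaling channel of Anantharam and Verdú [2]. The sensor chooses when to dial, the controller's phone rings after a random delay $S$, and nothing else is communicated. For exponential delays, the threshold on the pole $a$ of the plant is $1/(e\,\mathbb E(S))$.

In that model a call, once placed, must be waited for. One lost call ends all communication, and a heavy-tailed delay occupies the line for long periods. A real caller would hang up. We therefore ask: *which plants can be stabilized by a sensor that may hang up, and when should it do so?*

We charge for every call, answered or not, and allow $\kappa$ calls per second on average. Let $f$, $F$ and $r=f/(1-F)$ be the density, distribution function and hazard rate of the delay. Our main result concerns nonincreasing hazard rates. This class contains all mixtures of exponentials, including those with lost calls. For an undisturbed plant, and under the integrability condition (2), the threshold is

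$$C(\kappa)=\kappa\int_0^T f(s)\ln\frac{r(s)}{\kappa F(T)}\,ds ,$$

where $T$ is the point at which $r$ crosses $e\kappa F$. It is optimal to abandon every call at age $T$.

For example, let $\mathbb P(S>s)=1/(1+\mu s)$. A sensor that never hangs up cannot stabilize any unstable plant over this channel. For one that does, the threshold is

$$C(\kappa)=\kappa\ln\Big(1+\frac{\mu}{e\kappa}\Big).$$

This has the form of the Shannon–Hartley formula, with the calling rate in the role of bandwidth.

One might expect hanging up to help only because it produces a ring sooner. We show that this is not so. It strictly increases the threshold for Erlang delays of large order, and it can increase the threshold by an arbitrary factor for delays that no redialing rule shortens.

**Table I.** Results for timing channels.

| Work | Delay | Cancellation | Result |
|---|---|---|---|
| [2] | finite mean | no | variational capacity, explicit for exponential delay |
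| [1] | exponential | no | stabilization threshold |
| [6] | exponential | no | capacity and exponents under a packet budget |
| This paper | nonincreasing hazard rate, (2) | yes | explicit threshold for every budget |
| This paper | any density with (2) | yes | variational threshold, explicit within a factor 2 as $\kappa\to\infty$ |

Work on queues as timing channels has examined packet budgets [6], the value of feedback [7], [8], and servers that drop arrivals while busy [9]. Aptel and Tchamkerten [7] also let a new packet interrupt the one in service, but every packet is eventually delivered. We know of no earlier capacity result in which the sender may cancel a pending transmission with non-exponential delay. The link between queues and the Poisson channel [12] is developed in [2], [5], and it explains our limit $f(0+)/e$.

Restart has also been studied without any message to send. Luby, Sinclair and Zuckerman [10] proved that a fixed timeout minimizes the mean completion time. Eliazar and Reuveni [11] expressed the entropy of a periodically restarted completion time through the hazard rate. Our identity (5) is their formula, written for arbitrary schedules.

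Section II gives the model and Section III outlines the arguments. Sections IV and V treat estimation and stabilization. Section VI evaluates the capacity. Sections VII–IX contain comparisons, examples and conclusions. The longer proofs are in the appendix.

### A. Notation

Information is measured in nats. We write $H$, $h$, $I$ and $\mathrm{KL}$ for entropy, differential entropy, mutual information and relative entropy. The exponential law of rate $\lambda$ is $\mathrm{Exp}(\lambda)$, and $\ln^+x=\max\{\ln x,0\}$.

## II. SYSTEM AND CHANNEL MODEL

As in [1], the plant is

$$\dot X(t)=aX(t)+bU(t),\qquad a>0,\quad b\neq0. \tag{1}$$

The initial state has finite differential entropy, is independent of the delays, and satisfies $|X(0)|<L$ for a known $L$.

### A. The channel

Each call has its own independent delay $S\in(0,\infty]$. The law of $S$ has a density $f$ on $(0,\infty)$, of total mass in $(0,1]$. The remaining mass is the probability that the call is lost. Throughout the paper we assume

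$$\int_0^\infty f\ln^+f<\infty . \tag{2}$$

For $\tau\in(0,\infty]$ put

$$F(\tau)=\mathbb P(S<\tau),\qquad \bar F=1-F,\qquad m(\tau)=\int_0^\tau\bar F=\mathbb E\min\{S,\tau\}.$$

The hazard rate $r=f/\bar F$ is defined where $\bar F>0$. Since $-\int f\ln\bar F\le1$, condition (2) gives $A:=\int f\ln^+r<\infty$.

At most one call is pending at a time, and rings are acknowledged instantly. The sensor may cancel the pending call at any moment. A cancelled call never rings, and the controller does not observe it.

**Definition 1.** A *plan* is a finite or infinite sequence of dialing times $u_j\ge0$ and timeouts $\tau_j\in(0,\infty]$, with $u_j+\tau_j\le u_{j+1}$. If the sequence is infinite, we require $u_j\to\infty$.

Times in a plan are measured from the previous ring. Call $j$ is placed if all earlier calls have timed out, which has probability $p_j=\prod_{i<j}\bar F(\tau_i)$. The plan ends with the first call for which $S_j<\tau_j$, and the inter-reception time is then $D=u_j+S_j$. If there is no such call, $D=\infty$. We write $K$ for the number of calls placed.

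### B. Capacity of the channel

A random plan $\Sigma$, independent of the delays, is *proper* if $\mathbb E(D)$ and $\mathbb E(K)$ are finite.

**Definition 2.** For $0<\kappa<\infty$, let

$$C(\kappa)=\sup\Big\{\frac{I(\Sigma;D)}{\mathbb E(D)}:\ \Sigma\text{ proper},\ \mathbb E(K)\le\kappa\,\mathbb E(D)\Big\},\qquad C_\infty=\sup_\kappa C(\kappa). \tag{3}$$

The channel of [1], [2] allows only a single call, placed after a waiting time $W$ and never cancelled. Its capacity is

$$C_0=\sup_{W\ge0,\ \mathbb E(W)<\infty}\frac{I(W;W+S)}{\mathbb E(W+S)}\le C_\infty .$$

We set $C_0=0$ if $\mathbb E(S)=\infty$.

The contribution of one call will be measured by

$$\Psi_\tau(\lambda)=\int_0^\tau f(s)\ln\frac{r(s)}{e\lambda}\,ds . \tag{4}$$

**Lemma 1.** For every proper random plan and every $\lambda>0$,

$$h(D\mid\Sigma)=1-\mathbb E\sum_jp_j\int_0^{\tau_j}f\ln r, \tag{5}$$

$$I(\Sigma;D)=\lambda\,\mathbb E(D)+\mathbb E\sum_jp_j\Psi_{\tau_j}(\lambda)-\mathrm{KL}\big(P_D\,\|\,\mathrm{Exp}(\lambda)\big), \tag{6}$$

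$$\mathbb E\sum_jp_j=\mathbb E(K),\qquad \mathbb E\sum_jp_jm(\tau_j)\le\mathbb E(D). \tag{7}$$

*Proof.* The two sums in (7) are the expected number of calls and the expected time during which a call is pending. This proves (7). Since $f\ln r\ge-\bar F/e$, the positive and negative parts of the sum in (5) have expectations at most $A\,\mathbb E(K)$ and $\mathbb E(D)/e$.

Given the plan, let $q$ and $\bar Q$ be the density and survival function of $D$. At $t=u_j+s$ with $0<s<\tau_j$ we have

$$q(t)=p_jf(s)=r(s)\bar Q(t),$$

and $q$ vanishes elsewhere. The variable $\bar Q(D)$ is uniform on $(0,1)$, so $-\ln\bar Q(D)$ has mean one. This gives (5).

Almost surely $\sum_jp_jF(\tau_j)=1$. Hence, by (5), the first two terms on the right of (6) add up to $\mathbb E\,\mathrm{KL}(q\,\|\,\mathrm{Exp}(\lambda))$. This expectation equals $I(\Sigma;D)+\mathrm{KL}(P_D\|\mathrm{Exp}(\lambda))$. ∎

We have $\Psi_\tau(\lambda)\le A+\ln^+(1/\lambda)$. Taking $\lambda=\kappa$ in (6) gives

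$$C(\kappa)\le\kappa\big(1+A+\ln^+(1/\kappa)\big). \tag{8}$$

Thus $C(\kappa)$ is finite, and it tends to zero with $\kappa$.

### C. The sensor

Let $D_i$ be the inter-reception times and $\mathcal T_n=D_1+\dots+D_n$, with $\mathcal T_0=0$. A *policy* selects at time $\mathcal T_{i-1}$ a plan $\Sigma_i$, as a measurable function of $X(0),D_1,\dots,D_{i-1}$. This describes every deterministic causal sensor with locally finite dialing times, because between rings it learns only that no ring has occurred. Unlike [1], we allow the acknowledgments to be used for encoding.

Let $N(t)$ be the number of calls placed in $[0,t]$. The policy *meets the budget* $\kappa$ if

$$\limsup_{t\to\infty}\ \mathbb E N(t)/t\le\kappa .$$

### D. The controller

The controller knows the plant, the delay law and the policy. Its input $U(t)$ is a function of the ring times up to $t$.

## III. MAIN RESULTS

### A. Necessary and sufficient conditions

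Theorems 1–3 show that $a\le C(\kappa)$ is necessary for stabilization and that $a<C(\kappa)$ is sufficient. We pass through the estimation problem, as [1] does. The converse bounds the information in each ring by a linear function of the time and calls spent on it. The direct part sends the digits of $X(0)$ with a block code and erases wrongly decoded digits. This backtracking idea comes from noisy search [13].

### B. The value of the threshold

Theorem 4 evaluates $C(\kappa)$ for nonincreasing hazard rates. By (4) and (6), a pending call contributes positively for as long as its hazard rate exceeds $e\lambda$. This identifies the timeout and gives an upper bound. The bound is attained only if the rings form a Poisson process. Lemma 2 shows that non-overlapping calls can be scheduled to achieve this exactly.

Theorem 5 locates $C_\infty$ within a factor of two for every delay satisfying (2). Theorem 6 treats delays for which redialing cannot hasten the ring.

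## IV. THE ESTIMATION PROBLEM

Let $X_e(t)=e^{at}X(0)$ be the open-loop state. An estimator $\hat X_e(t)$ is a function of the ring times up to $t$.

### A. Necessary condition

**Theorem 1.** If a policy meets the budget $\kappa$ and $X_e(t)-\hat X_e(t)\to0$ in probability for some estimator, then $a\le C(\kappa)$.

### B. Sufficient condition

**Theorem 2.** If $a<C(\kappa)$, there are a policy meeting the budget $\kappa$ and an estimator such that, for every initial state in $(-L,L)$, the error $X_e(t)-\hat X_e(t)$ almost surely tends to zero exponentially fast.

Both theorems are proved in the appendix.

## V. THE STABILIZATION PROBLEM

**Theorem 3.** Consider the plant (1) and policies meeting the budget $\kappa$.

1. If some policy and controller give $X(t)\to0$ in probability, then $a\le C(\kappa)$.
2. If $a<C(\kappa)$, some policy and controller give $X(t)\to0$ exponentially fast, almost surely.

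*Proof.* We use the reduction in [1]. Write $X=X_e+\zeta$, where $\zeta(t)=\int_0^te^{a(t-s)}bU(s)\,ds$ is known to the controller. Part 1 is Theorem 1 with $\hat X_e=-\zeta$.

For part 2, take the estimator of Theorem 2 and set $U=-(a+1)(\hat X_e+\zeta)/b$. Then

$$\dot X=-X+(a+1)(X_e-\hat X_e),$$

and the forcing term almost surely decays exponentially. ∎

**Corollary 1.** If $\mathbb E(S)=\infty$, a sensor that never hangs up cannot achieve $X(t)\to0$ in probability for any $a>0$.

*Proof.* For such a sensor, $N(t)-1$ is at most the number of renewals in $[0,t]$ of a process with increments distributed as $S$. By the elementary renewal theorem, $\mathbb EN(t)/t\to0$. The policy therefore meets every positive budget. Apply Theorem 3 and let $\kappa\to0$ in (8). ∎

## VI. EVALUATION OF THE CAPACITY

### A. Nonincreasing hazard rates

**Lemma 2.** Let $r$ be nonincreasing, and suppose that $r\ge\lambda>0$ on $(0,T)$, where $T\in(0,\infty]$. There is a random plan, all of whose timeouts equal $T$, for which $D\sim\mathrm{Exp}(\lambda)$ and $\mathbb E(K)=1/F(T)$.

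The construction is in the appendix.

**Theorem 4.** Assume (2), and let $r$ be nonincreasing. For $0<\kappa<\infty$ put

$$T=\sup\{s>0:\ r(s)\ge e\kappa F(s)\}\in(0,\infty],\qquad \lambda=\kappa F(T).$$

Then

$$C(\kappa)=\lambda+\kappa\Psi_T(\lambda)=\kappa\int_0^Tf(s)\ln\frac{r(s)}{\lambda}\,ds . \tag{9}$$

The supremum in (3) is attained by a random plan with the fixed timeout $T$ and $D\sim\mathrm{Exp}(\lambda)$. Moreover,

$$C_\infty=\frac{r(0+)}e=\frac{f(0+)}e\in(0,\infty], \tag{10}$$

and $C_\infty>C_0$ unless $S$ is exponential.

*Proof.* The function $r-e\kappa F$ is nonincreasing and is positive near zero, so $T>0$. Monotonicity of $r$ and continuity of $F$ give

$$r\ge e\lambda\ \text{ on }(0,T),\qquad r\le e\lambda\ \text{ on }(T,\infty). \tag{11}$$

Hence $\Psi_\tau(\lambda)\le\Psi_T(\lambda)$ for every $\tau$, and $\Psi_T(\lambda)\ge0$. By (6) and (7), every plan allowed in (3) satisfies

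$$I(\Sigma;D)\le\lambda\,\mathbb E(D)+\Psi_T(\lambda)\,\mathbb E(K)\le\big(\lambda+\kappa\Psi_T(\lambda)\big)\mathbb E(D).$$

By (11), Lemma 2 applies. For its plan the relative entropy in (6) vanishes, all timeouts equal $T$, and $\mathbb E(K)=1/F(T)=\kappa\,\mathbb E(D)$. Both inequalities are then equalities, which proves (9).

Fix $s>0$. For large $\kappa$ we have $T<s$, so (9) and (11) give $C(\kappa)\ge\lambda\ge r(s)/e$. Thus $C_\infty\ge r(0+)/e$. If $r(0+)$ is finite, then $\Psi_\tau(r(0+)/e)\le0$ for all $\tau$, and (6) gives the reverse inequality.

The last claim is immediate if $\mathbb E(S)=\infty$. Otherwise let $\lambda_0=e^{-1}\exp\mathbb E\ln r(S)$. Then $\Psi_\infty(\lambda_0)=0$, so (6) gives $C_0\le\lambda_0$. Finally, $\lambda_0<r(0+)/e$ unless $r$ is constant. ∎

### B. Arbitrary hazard rates

A *simple* plan waits for a random time $W$ and then dials repeatedly, without pauses, using one deterministic timeout $\tau<\infty$. Let $C_{\rm s}$ be the supremum of $I(\Sigma;D)/\mathbb E(D)$ over proper simple plans. With $\inf\emptyset=\infty$, define

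$$c_*=\inf\{c>0:\ \Psi_\tau(c)\le c\,m(\tau)\ \text{ for all }0<\tau<\infty\}. \tag{12}$$

**Theorem 5.** For every delay satisfying (2),

$$c_*\le C_{\rm s}\le C_\infty\le2c_* .$$

*Proof.* Let $c$ belong to the set in (12). If $m(\infty)<\infty$, the inequality defining that set extends to $\tau=\infty$. If $m(\infty)=\infty$, a proper plan almost surely places no call with infinite timeout. In either case, (6) with $\lambda=c$ and (7) give $I(\Sigma;D)\le2c\,\mathbb E(D)$. Hence $C_\infty\le2c_*$.

Now take any $c>0$, any $\tau$ with $F(\tau)>0$, and the simple plan with $W\sim\mathrm{Exp}(c)$. Then $\mathbb E(D)=1/c+m(\tau)/F(\tau)$. Since $D-W$ is independent of $W$, we have $h(D)\ge h(W)=1-\ln c$. By (5),

$$I(\Sigma;D)-c\,\mathbb E(D)\ \ge\ \frac{\Psi_\tau(c)-c\,m(\tau)}{F(\tau)} . \tag{13}$$

If $c<c_*$, the right side is positive for some $\tau$, so $C_{\rm s}>c$. ∎

When $\mathbb E(S)<\infty$, the same computation proves (13) for $\tau=\infty$, that is, for a single call that is never cancelled.

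### C. Delays that redialing cannot shorten

A delay is *new better than used* if $\bar F(s+t)\le\bar F(s)\bar F(t)$ for all $s,t\ge0$. Every delay with a nondecreasing hazard rate has this property.

For such a delay, every plan satisfies $\mathbb P(D>t)\ge\mathbb P(S>t)$. Indeed, $\mathbb P(D>t)$ is a product of values of $\bar F$ at durations whose sum is at most $t$. Hanging up can therefore only postpone the ring in distribution. It may still make the ring more informative.

**Theorem 6.** Among delays satisfying (2):

1. If $r$ is nondecreasing, then $C_\infty\le2C_0$.
2. If $S$ is Erlang of sufficiently large order, so that $r$ is increasing, then $C_\infty>C_0$.
3. The ratio $C_\infty/C_0$ is unbounded over delays of finite mean that are new better than used.

The proof is in the appendix.

## VII. COMPARISON WITH PREVIOUS WORK

### A. Comparison with the channel without cancellation

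If $r\equiv\mu$, formula (9) becomes $\lambda\ln(\mu/\lambda)$ with $\lambda=\min\{\kappa,\mu/e\}$. This is the capacity found without cancellation in [2], [6], and for $\kappa\ge\mu/e$ it is the threshold of [1]. By Theorem 4, the exponential law is the only one with a nonincreasing hazard rate for which hanging up gains nothing.

For the rest of this class, the condition $a\,\mathbb E(S)<1/e$ of [1] is replaced, at large budgets, by $a<f(0+)/e$. The mean delay does not enter.

### B. Comparison with event-triggering strategies

In [1] the constant $1/e$ is contrasted with the constant $\ln2$ arising in event-triggered control with bounded delay [14]. With cancellation, one elementary scheme produces both.

Divide time into slots of length $\tau$. In each slot, either stay silent, or dial at the start and hang up at the end. This is a Z-channel with success probability $p=F(\tau)$. Applied to this channel, the scheme of Theorem 2 stabilizes the plant whenever

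$$a\tau<\ln\big(1+p(1-p)^{(1-p)/p}\big).$$

If the delay is bounded by $\tau$, the right side is $\ln2$. As $p\to0$ it is asymptotic to $p/e$, as in Wyner's treatment of the Poisson channel [12].

## VIII. NUMERICAL EXAMPLES

**Pareto delay.** Let $\bar F(s)=1/(1+\mu s)$, so that $r(s)=\mu/(1+\mu s)$ and $\mathbb E(S)=\infty$. The equation $r(T)=e\kappa F(T)$ gives $T=1/(e\kappa)$. Integration by parts gives $\Psi_T(\lambda)=\ln(1+\mu T)-F(T)$. Hence $C(\kappa)=\kappa\ln(1+\mu/(e\kappa))$. For $\mu=1$ the values are as follows.

| Calls per second $\kappa$ | 0.1 | 0.3 | 1 | 3 | 10 | $\to\infty$ |
|---|---|---|---|---|---|---|
| Timeout $T$ | 3.679 | 1.226 | 0.368 | 0.123 | 0.037 | 0 |
| Threshold $C(\kappa)$ | 0.154 | 0.240 | 0.313 | 0.347 | 0.361 | 0.368 |

**Lost calls.** Suppose that a call is lost with probability $\varepsilon\in(0,1)$ and otherwise has an $\mathrm{Exp}(\mu)$ delay. The hazard rate is decreasing. Without cancellation no unstable plant can be stabilized, by Corollary 1. With it, $C_\infty=(1-\varepsilon)\mu/e$, so losses cost the same factor as in an erasure channel.

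**Weibull delay.** Let $\bar F(s)=\exp(-s^\alpha)$ with $0<\alpha<1$. As $\kappa\to\infty$ we have $T\sim\alpha/(e\kappa)$ and

$$\Psi_T(\lambda)=(1-\alpha)\int_0^T\frac{F(s)}s\,ds\sim\frac{1-\alpha}{\alpha}\,T^\alpha .$$

Hence $C(\kappa)\sim e^{-\alpha}(\kappa/\alpha)^{1-\alpha}$. Although $C_0$ is finite, every plant (1) can be stabilized with a finite budget.

## IX. CONCLUSION AND OUTLOOK

For an undisturbed scalar plant and a delay with nonincreasing hazard rate satisfying (2), we found the exact trade-off between the calling rate and the pole that can be stabilized. The sensor should abandon a call when its hazard rate falls to $e$ times the rate at which the phone rings.

**Other delay laws.** Outside this class the threshold is given by (3), but our explicit evaluation covers only $C_\infty$, and only within a factor of two. We do not know the best constants in Theorem 5 or in part 1 of Theorem 6.

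**Other models.** We have not treated the boundary case $a=C(\kappa)$, disturbances, cancellations that take time, or delays that are correlated across calls.

## APPENDIX

### A. Proof of Theorem 1

*A linear bound for one ring.* The function $C$ is nonnegative, nondecreasing and finite on $(0,\infty)$. It is also concave. To see this, take two proper random plans with mean durations $d_1,d_2$, and mix them with probabilities proportional to $\alpha/d_1$ and $(1-\alpha)/d_2$. The calling rates are then averaged with weights $\alpha$ and $1-\alpha$. The information rate is at least the corresponding average, since mutual information is concave in the input law.

A supporting line at $\kappa$ gives $c,\theta\ge0$ with $c+\theta\kappa=C(\kappa)$ such that every proper random plan satisfies

$$I(\Sigma;D)\le c\,\mathbb E(D)+\theta\,\mathbb E(K). \tag{14}$$

*Information received by time $t$.* Fix $t$, and fix a finite $\tau_0$ with $F(\tau_0)>0$. Modify the policy so that at time $t$ it cancels any pending call and then dials without pauses, with timeout $\tau_0$, until the next ring. Almost surely the rings in $[0,t]$ are unchanged.

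For the modified policy let $E_i=\{\mathcal T_{i-1}\le t\}$. Put $Y_i=D_i$ on $E_i$ and $Y_i=0$ otherwise, and let $K_i$ be the number of calls in the $i$th plan. Then

$$\mathbb E\sum_iD_i\mathbf 1_{E_i}\le t+\frac{\tau_0}{F(\tau_0)},\qquad \mathbb E\sum_iK_i\mathbf 1_{E_i}\le\mathbb EN(t)+\frac1{F(\tau_0)} .$$

The event $E_i$ is determined by $Y_1,\dots,Y_{i-1}$. Conditionally on almost every such history in $E_i$, the plan $\Sigma_i$ is proper and $X(0)\to\Sigma_i\to D_i$ is a Markov chain. Write $Y=(Y_i)_{i\ge1}$. The chain rule and (14) give

$$I(X(0);Y)\le ct+\theta\,\mathbb EN(t)+O(1)\le C(\kappa)\,t+o(t). \tag{15}$$

*Information required.* Let $V=\lfloor X_e(t)\rfloor$. It takes at most $2Le^{at}+2$ values, and

$$H(V)\ge h(X_e(t))=at+h(X(0)).$$

Let $\phi_t=\mathbb P(|X_e(t)-\hat X_e(t)|>1)$, which tends to zero. Outside this event, $V$ is one of three integers determined by $Y$. Therefore

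$$H(V\mid Y)\le\ln2+\ln3+\phi_t\ln(2Le^{at}+2)=o(t).$$

It follows that $I(X(0);Y)\ge at-o(t)$. Together with (15), this gives $a\le C(\kappa)$. ∎

### B. Proof of Theorem 2

Choose a plan allowed in (3) with $I>ad$, where $I=I(\Sigma;D)<\infty$ and $d=\mathbb E(D)$. Put $k=\mathbb E(K)$. Postponing the whole plan by a small constant leaves $I$ and $k$ unchanged, so we may assume $k<\kappa d$. Fix $\eta>0$ so small that

$$\frac{(1-2\eta)(I-\eta)}{d+\eta}>a,\qquad 0<\frac{k+\eta}{d-2\eta}\le\kappa . \tag{16}$$

*Channel code.* We use Feinstein's lemma with an input constraint [15, Ch. 20]. For an input law $P$ with information density $\imath$, an input set $\mathcal A$ with $P(\mathcal A)>0$, and $\gamma>0$, it provides a code of $M'$ words in $\mathcal A$ with maximal error probability at most

$$\big(\mathbb P(\imath\le\ln\gamma)+M'/\gamma\big)\big/P(\mathcal A).$$

Apply it to $n$ independent copies of $\Sigma$. Let $\mathcal A$ consist of the $n$-tuples of plans whose expected total duration is within $n\eta$ of $nd$ and whose expected number of calls is at most $n(k+\eta)$. Take $\gamma=e^{n(I-\eta/2)}$, $M=\lceil e^{n(I-\eta)}\rceil$ and $M'=M+1$. By the weak law of large numbers, the maximal error probability is at most $\eta$ for large $n$. Fix such an $n$, and label the codewords $0,\dots,M-1$ and "erase".

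*Protocol.* Expand $(X(0)+L)/(2L)$ in base $M$. The controller keeps a string of digits, initially empty. After each block of $n$ rings, it appends the decoded digit or, on decoding "erase", removes the last digit if there is one. The sensor knows the string from the acknowledgments. It sends the next digit if the string is a prefix of the expansion, and "erase" otherwise. The estimate $\hat X_e(t)$ is $e^{at}$ times the midpoint of the subinterval of $[-L,L]$ described by the string.

*Estimation error.* After $\ell$ blocks, let $G_\ell$ be the length of the longest correct prefix of the string, and let $B_\ell$ be the number of digits following it. A correctly decoded block increases $G_\ell-B_\ell$ by one. Any other block decreases it by at most one, and this happens with conditional probability at most $\eta$. Hence, almost surely,

$$\liminf_{\ell\to\infty} G_\ell/\ell\ge1-2\eta .$$

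Given the past, the duration of a block has one of $M+1$ laws, each with mean at most $n(d+\eta)$. By the strong law, the end $t_\ell$ of block $\ell$ satisfies $\limsup t_\ell/\ell\le n(d+\eta)$ almost surely. For $t_\ell\le t<t_{\ell+1}$,

$$|X_e(t)-\hat X_e(t)|\le2Le^{at}M^{-G_\ell}.$$

This decays exponentially, by the first inequality in (16).

*Budget.* Choose $R$ so large that each of the $M+1$ duration laws, capped at $R$, has mean at least $n(d-2\eta)$. Let $\ell(t)$ be the number of blocks started by time $t$. Their capped durations sum to at most $t+R$. Whether a block starts by time $t$ is determined by the earlier blocks, so

$$n(d-2\eta)\,\mathbb E\ell(t)\le t+R,\qquad \mathbb EN(t)\le n(k+\eta)\,\mathbb E\ell(t).$$

The second inequality in (16) now shows that the policy meets the budget. ∎

### C. Proof of Lemma 2

We first find the expected number $\nu(du)$ of calls to be placed in each interval $du$. We then realize $\nu$ with calls that do not overlap.

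*The calling measure.* Let $f_T=f\mathbf 1_{(0,T)}$ and $g(s)=e^{\lambda s}f_T(s)$. On $(0,T)$,

$$g(s)=r(s)\exp\Big(-\int_0^s(r-\lambda)\Big),$$

so $g$ is nonincreasing on $(0,\infty)$. It is also locally integrable and not identically zero. Denote Laplace transforms by hats. By Fubini's theorem,

$$\Phi(z):=z\hat g(z)=g(\infty)+\int_{(0,\infty)}(1-e^{-zs})\,(-dg(s)),\qquad z>0 .$$

Thus $\Phi$ is a nonzero Bernstein function. The reciprocal of such a function is completely monotone, and is therefore the Laplace transform of a nonnegative measure $\omega$ on $[0,\infty)$ [16, Chs. 1 and 3].

Put $\nu(du)=\lambda e^{-\lambda u}\omega(du)$. Since $\hat g(z+\lambda)=\hat f_T(z)$, we have $\hat\nu(z)\hat f_T(z)=\lambda/(z+\lambda)$ for $z\ge0$. Consequently,

$$(\nu*f_T)(t)=\lambda e^{-\lambda t}\ \text{ for a.e. }t>0,\qquad \nu[0,\infty)=1/F(T). \tag{17}$$

If $T=\infty$, then $r\ge\lambda$ forces $F(T)=1$. A single call placed at a time with law $\nu$ then proves the lemma. From now on let $T<\infty$.

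*The line is free often enough.* The line becomes available at time zero and after each timeout. The corresponding measure is

$$\rho=\delta_0+\bar F(T)\,\nu(\,\cdot-T),$$

which has the same total mass as $\nu$. Integrating (17) over $[0,t]$ gives

$$1-e^{-\lambda t}=F(T)\,\nu[0,t-T]+\int_{(t-T,t]}F(t-u)\,\nu(du).$$

It follows that

$$\rho[0,t]-\nu[0,t]=e^{-\lambda t}-\int_{(t-T,t]}\bar F(t-u)\,\nu(du).$$

On $(0,T)$ we have $\bar F\le f/\lambda$. By (17), the last integral is at most $e^{-\lambda t}$ for almost every $t$. Right continuity gives $\rho[0,t]\ge\nu[0,t]$ for all $t$.

The quantile coupling of $\rho$ and $\nu$ therefore gives a Markov kernel $Q$ with $\rho Q=\nu$ and $Q(v,[v,\infty))=1$. After changing $Q$ on a $\rho$-null set, the latter holds for every $v$.

*The plan.* Draw $u_1$ from $Q(0,\cdot)$ and $u_{j+1}$ from $Q(u_j+T,\cdot)$. Give every call the timeout $T$. The calls do not overlap, and $\mathbb E(K)=1/F(T)$. Let

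$$\nu'=\sum_{j\ge1}\bar F(T)^{j-1}\,\mathbb P(u_j\in\cdot).$$

Both $\nu$ and $\nu'$ are fixed points of the map

$$\xi\mapsto\big(\delta_0+\bar F(T)\,\xi(\,\cdot-T)\big)Q$$

on finite measures. This map contracts total variation distance by the factor $\bar F(T)<1$, so $\nu'=\nu$. The density of $D$ is $\nu'*f_T$, which is exponential by (17). ∎

### D. Proof of Theorem 6

**Part 1.** A nondecreasing hazard rate that is not identically zero gives $\mathbb E(S)<\infty$. Let $c>C_0$. Inequality (13) with $\tau=\infty$ shows that $\Psi_\infty(c)\le c\,m(\infty)$. Now

$$\Psi_\tau(c)-c\,m(\tau)=\int_0^\tau\bar F(s)\,\psi(r(s))\,ds,\qquad \psi(x)=x\ln\frac x{ec}-c .$$

The function $\psi$ is convex and $\psi(0)<0$. The integrand therefore changes sign at most once, from negative to positive. The integral is zero at $\tau=0$ and nonpositive at $\tau=\infty$, so it is nonpositive for every $\tau$. Hence $c_*\le C_0$, and Theorem 5 applies.

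**Part 2.** We add a short extra call to a nearly optimal plan without cancellation. By scaling, take $f(s)=s^{k-1}e^{-s}/(k-1)!$, which has mean and variance $k$. Stirling's bound on $\max f$ and the Gaussian entropy bound give

$$\tfrac12\ln(2\pi(k-1))\le h(S)\le\tfrac12\ln(2\pi ek).$$

Put $c=C_0$. An exponential waiting time of mean $k$ shows that $2ck\ge1+\ln k-h(S)$, which tends to infinity. Fix $k\ge3$ large enough that $ck\ge17$ and $F(1)<2/5$. Let

$$\delta=\min\{1,1/(4c)\},\qquad \beta=F(\delta)/8\in(0,1/20).$$

For a finite measure $\pi$ on $[0,\infty)$ with finite first moment and mass $|\pi|$, put $q=\pi*f$ and

$$J(\pi)=-\int q(t)\big(\ln q(t)+ct\big)\,dt+(1-h(S))|\pi|-1 .$$

If $\pi$ is the law of a waiting time $W$, then $J(\pi)=I(W;W+S)-c\,\mathbb E(W+S)\le0$. For such a law and $z>0$,

$$J(z\pi)=zJ(\pi)-z\ln z+z-1\le0 .$$

Thus $J\le0$ for measures of any mass.

Since $I(W;W+S)\le1+\ln\mathbb E(W+S)-h(S)$, waiting times whose rates approach $c$ have bounded means. We can therefore choose $W$ with a law $\pi$ such that $J(\pi)\ge-\epsilon$, where $\epsilon\in(0,1)$ is as small as we like.

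*Early calls are rare.* Let $p=\mathbb P(W<\delta)$. Conditionally on $W<\delta$, the mutual information is at most $\frac12\ln(2\pi e(k+1))-h(S)\le1$. Conditionally on $W\ge\delta$, it is at most $c$ times the conditional mean duration. Revealing which case occurs costs at most $\ln2$. Hence

$$-\epsilon\le J(\pi)\le\ln2+p(1-ck),$$

and so $p\le1/8$.

*The extra call.* When $W\ge\delta$, with probability $1/8$ first place a call at time zero with timeout $\delta$. Let $\pi'$ be the restriction of $\pi$ to $[\delta,\infty)$, and put

$$\pi^\pm=\pi\pm\beta\pi',\qquad q^-=\pi^-*f,\qquad \gamma=(1-p)/8 .$$

The new density of $D$ is $\tilde q=q^-+\gamma f\mathbf 1_{(0,\delta)}$. By (5), the new plan satisfies

$$I(\Sigma;D)-c\,\mathbb E(D)=J(\pi^-)+\int_0^\delta\Big(q^-\ln q^--\tilde q\ln\tilde q+\gamma f\,(\ln r-ct)\Big)dt . \tag{18}$$

The density $f$ increases on $(0,\delta)$, so there $\tilde q\le(p+\gamma)f\le f/4\le r/4$. Convexity gives $q^-\ln q^--\tilde q\ln\tilde q\ge-\gamma f(1+\ln\tilde q)$. The integral in (18) is therefore at least

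$$\gamma F(\delta)\big(\ln4-\tfrac54\big)\ge\beta/10 .$$

Next, $\pi'*f\le q$, and $(1+x)\ln(1+x)+(1-x)\ln(1-x)\le2x^2$ for $0\le x<1$. These give

$$J(\pi^-)+J(\pi^+)\ge2J(\pi)-2\beta^2 .$$

Since $J(\pi^+)\le0$, the right side of (18) is at least $\beta/10-2\beta^2-2\epsilon$. This is positive for small $\epsilon$, so $C_\infty>c$.

**Part 3.** For $0<\epsilon<1$, let $w=e^{-1/\epsilon}$ and define

$$r(s)=\begin{cases}0,&0<s<\epsilon(1-w),\\ 1/w,&\epsilon(1-w)\le s<\epsilon,\\ 1,&s\ge\epsilon.\end{cases}$$

The density is bounded and the mean is finite. The cumulative hazard $\Lambda(s)=\int_0^sr$ equals $s$ for $s\ge\epsilon$, and $\Lambda(s)/s$ is nondecreasing. Hence $\Lambda$ is superadditive, and the delay is new better than used.

We have $F(\epsilon)=1-e^{-\epsilon}$, so $\Psi_\infty(1)=F(\epsilon)/\epsilon-1\le0$. Identity (6) gives $C_0\le1$. On the other hand, for any fixed $c>0$, as $\epsilon\to0$,

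$$\Psi_\epsilon(c)=F(\epsilon)\big(1/\epsilon-1-\ln c\big)\to1,\qquad c\,m(\epsilon)\le c\epsilon\to0 .$$

By (13), $C_\infty>c$ for all small $\epsilon$. Thus $C_\infty/C_0\to\infty$. ∎

## REFERENCES

[1] M. J. Khojasteh, M. Franceschetti, and G. Ranade, "Stabilizing a linear system using phone calls when time is information," arXiv:1804.00351.

[2] V. Anantharam and S. Verdú, "Bits through queues," *IEEE Trans. Inf. Theory*, vol. 42, no. 1, 1996.

[3] S. Tatikonda and S. Mitter, "Control over noisy channels," *IEEE Trans. Autom. Control*, vol. 49, no. 7, 2004.

[4] A. S. Matveev and A. V. Savkin, "An analogue of Shannon information theory for detection and stabilization via noisy discrete communication channels," *SIAM J. Control Optim.*, vol. 46, no. 4, 2007.

[5] R. Sundaresan and S. Verdú, "Capacity of queues via point-process channels," *IEEE Trans. Inf. Theory*, vol. 52, no. 6, 2006.

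[6] S. Feng, C. Gong, and W. Zhang, "Bits through queues with a hard packet budget," arXiv:2612.40354.

[7] L. Aptel and A. Tchamkerten, "Bits through queues with feedback," arXiv:1710.06190.

[8] K. R. Sahasranand and A. Tchamkerten, "Feedback increases the capacity of queues with bounded service times," arXiv:2309.14145.

[9] M. Tavan, R. D. Yates, and W. U. Bajwa, "Bits through bufferless queues," arXiv:1401.3580.

[10] M. Luby, A. Sinclair, and D. Zuckerman, "Optimal speedup of Las Vegas algorithms," *Inf. Process. Lett.*, vol. 47, no. 4, 1993.

[11] I. Eliazar and S. Reuveni, "Entropy of sharp restart," arXiv:2207.02085.

[12] A. D. Wyner, "Capacity and error exponent for the direct detection photon channel, Part I," *IEEE Trans. Inf. Theory*, vol. 34, no. 6, 1988.

[13] U. Feige, P. Raghavan, D. Peleg, and E. Upfal, "Computing with noisy information," *SIAM J. Comput.*, vol. 23, no. 5, 1994.

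[14] M. J. Khojasteh, P. Tallapragada, J. Cortés, and M. Franceschetti, "The value of timing information in event-triggered control," arXiv:1609.09594.

[15] Y. Polyanskiy and Y. Wu, *Information Theory: From Coding to Learning*. Cambridge University Press, 2025.

[16] R. L. Schilling, R. Song, and Z. Vondraček, *Bernstein Functions: Theory and Applications*, 2nd ed. De Gruyter, 2012.
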